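# Nearest neighbour classification on the whole space: when the tails cost nothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharp expansions for the excess risk of nearest neighbour classifiers are known over compact sets, and over $\mathbb R^d$ under conditions that exclude, for instance, multivariate Cauchy classes. We construct a nearest neighbour classifier that needs no tuning and whose excess risk over $\mathbb R^d$ is $\{B^*+o(1)\}n^{-4/(d+4)}$. Here $B^*$ is the constant of an oracle that chooses the best non-negative weights separately at each point of the decision boundary. The result holds in every dimension under one condition on a local information function. This condition is automatic, whatever the tails, when the boundary is compact and regular. It also holds for generic pairs of normal classes, and of Student classes with any common number of degrees of freedom. Signed weights give similar expansions at rates arbitrarily close to $n^{-1}$. For every smooth tail profile we show that the condition is necessary, up to logarithmic factors, for any classifier to attain the rate. We also show that no fixed weight vector can guarantee a rate faster than $n^{-1/2}$.

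## 1 Introduction

A classifier in use must label every object it is shown, including the patient with extreme test results and the transaction unlike any on record. Nearest neighbour classifiers (Fix & Hodges, 1951; Cover & Hart, 1967) always return a label, and are consistent for all distributions (Stone, 1977). Their finer theory, however, usually sets the unusual objects aside and computes the risk over a compact set.

Cannings (n.d.) asked when this theory survives on the whole space. For a weighted nearest neighbour classifier he distinguished three cases, in which the contribution of the tails is smaller than, comparable with, or larger than that of the body of the distribution. We ask how much of this contribution is forced by the problem, and how much is due to the classifier.

We show that the forced part is measured by a single function $T$, and that the rest can be removed with no loss even in the leading constant. The main result is Theorem 2.5. Section 3 contains the lower bounds, and Section 4 treats the examples introduced in Section 1.3.

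### 1.1 Statistical setting

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with law $P$ on $\mathbb R^d\times\{1,2\}$. Write $\bar P$ for the law of $X$, $\bar f$ for its density where one exists, and $\eta(x)=\mathbb P(Y=1|X=x)$. We code the classes by $Z=1$ if $Y=1$ and $Z=-1$ otherwise, and put
$$g=2\eta-1,\qquad P^\circ(dx)=g(x)\bar P(dx),\qquad |P^\circ|(dx)=|g(x)|\bar P(dx).$$
The Bayes classifier chooses class 1 where $g\ge0$. The excess risk over $\mathbb R^d$ of a classifier $\hat C_n$ is
$$\mathcal E_P(\hat C_n)=\int\mathbb P\{\hat C_n(x)\ne C^{Bayes}(x)\}\,|P^\circ|(dx).\tag{1.1}$$

Balls $B_r(x)$ are open and Euclidean, $a_d$ is the volume of the unit ball, and a dot denotes a gradient. Given $x$, we order the data as $(X_{(i)},Z_{(i)})$ by distance from $x$, breaking ties by index.

### 1.2 Nearest Neighbour Classifiers

The weighted nearest neighbour classifier $\hat C_n^{wnn}$, with deterministic weights summing to one, chooses class 1 when $\sum_iw_iZ_{(i)}\ge0$.

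We generate weights from a kernel. Fix an integer $q\ge1$ and set
$$\theta=\frac{2q}{d},\qquad \alpha=\frac{4q}{4q+d},\qquad\text{so that}\quad 1-\alpha=\frac1{2\theta+1}.$$
Fix an absolutely continuous function $K$ on $[0,1]$ with
$$\int_0^1K=1,\qquad\int_0^1K(u)u^{2j/d}\,du=0\quad(1\le j<q),\qquad\kappa:=\int_0^1K(u)u^\theta\, du\ne0.$$
Put $v=\int_0^1K^2$ and
$$V_k=\sum_{i=1}^kw_{ki}Z_{(i)},\qquad w_{ki}=\int_{(i-1)/k}^{i/k}K.$$

The principal case is $q=1$ with $K(u)=(1+d/2)(1-u^{2/d})$, which gives the optimal non-negative weights of Samworth (2012). Under his regularity conditions, and with $k\sim hn^\alpha$, the excess risk over a compact set $\mathcal R$ is asymptotic to
$$n^{-\alpha}\int_{\mathcal S\cap\mathcal R}\frac{\bar f}{4\|\dot\eta\|}\Big(\frac vh+b^2h^{2\theta}\Big)\,d\mathrm{Vol}^{d-1}.\tag{1.2}$$
Here $\mathcal S$ is the decision boundary and $b=\kappa\{\Delta g+2\dot g^T\nabla\log\bar f\}/\{2d(a_d\bar f)^{2/d}\}$. Samworth also obtains faster rates over compact sets with signed weights.

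Over the whole space, Hall & Kang (2005) showed that the tails can dominate the risk of a kernel classifier. Cannings (n.d.) gave sufficient conditions for (1.2) to extend to $\mathbb R$, and considered a normal model with $d\ge5$.

The sharpest general results we know are those of Cannings, Berrett & Samworth (2020).

- For the $k$-nearest neighbour classifier they obtain an expansion when $d\ge5$ and $X$ has more than $4d/(d-4)$ moments.
- With $k$ proportional to $\{n\bar f(x)\}^{4/(d+4)}$ they obtain an expansion for all $d$, given more than four moments. The density must be known, or estimated from at least order $n^{2+d/2}$ unlabelled observations.

Both results require $\|\dot\eta\|$ to be bounded below on $\mathcal S$. Away from $\mathcal S$ they require $|\eta-1/2|$ to decay more slowly than any power of $\bar f$.

Gadat, Klein & Marteau (2016) and Zhao & Lai (2021a) obtain rates, without constants, for density-based choices of $k$. In regression, Zamolodtchikov (2026) describes the effect of the tails by negative moments of the density. Balsubramani, Dasgupta, Freund & Moran (2019) enlarge the neighbourhood until one class has a significant majority; see also Zhao & Lai (2021b). As is usual for methods in the style of Lepski (1990), their bounds lose logarithmic factors.

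### 1.3 Motivating Examples

**Normal classes.** For $d\ge2$ the boundary may run out to infinity. Far along it, any fixed large number of neighbours comes from the wrong part of the space.

**Cauchy classes.** In the location model with equal priors, $\eta(x)\to1/2$ as $\|x\|\to\infty$. For $d=1$, Cannings (n.d.) found that the tail then contributes as much as the body unless $k$ is at least of order $n^{2/3}$. Here low density calls for many neighbours, the opposite of the previous example.

**An oscillating model.** Let $X$ have a Student distribution and $g(x)=\frac12\sin x_1$. The Bayes label now has to be learned afresh in each unit cell.

The last two examples have tails of the same order, but we shall see that they differ greatly in difficulty. A sharp condition must therefore involve $\bar P$ and $\eta$ together.

## 2 Classification on the Whole Space

### 2.1 The classifier

Let $\lambda=(\log n)^{1/\alpha}$. Given $x$, let $H$ range over the $2d$ half-spaces $\{y:\pm(y_l-x_l)>0\}$, and put
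$$L_j=\sum_{i\le j}Z_{(i)},\qquad L_j^H=\sum_{i\le j}Z_{(i)}\mathbb 1_{\{X_{(i)}\in H\}}.$$
Class 1 is *witnessed* at time $j$ if $L_j^H\ge\lambda\sqrt j$ for some $H$. Class 2 is witnessed if $L_j^H\le-\lambda\sqrt j$ for some $H$.

**Definition** The *sequential nearest neighbour classifier* $\hat C_n^{snn}(x)$ is computed as follows.

1. Let $\sigma$ be the first $j\le n$ with $|L_j|\ge\lambda\sqrt j$. If $\sigma$ exists, and the class in the minority at time $\sigma$ has not been witnessed at any time $j\le\sigma$, return the majority class.
2. Otherwise, let $\tau$ be the first $k\le n$ with $|V_k|\ge\lambda/\sqrt k$, with $\tau=n$ if there is none. Put
$$\hat k=\min\Big\{n,\Big\lceil\Big(\frac{v}{2\theta\lambda^2}\Big)^{1-\alpha}\tau\Big\rceil\Big\}.$$
Return class 1 if $V_{\hat k}\ge0$, and class 2 otherwise.

The count in Step 1 is that of Balsubramani et al. (2019). It lets a point in a weak or empty region look as far as necessary for evidence. Near the boundary, however, the count is stopped by bias rather than signal. The witnesses detect this situation, and Step 2 then uses a stopping time to measure the bias. Rescaling a stopping time to estimate an optimal smoothing parameter is an idea of Drees & Kaufmann (1998) in extreme value theory.

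### 2.2 Local information

Fix $s\in(2q,2q+1]$; the classifier does not depend on $s$. For a function $F$ on a ball $B$ and an integer $j$, let $|F|_j$ be the supremum over $B$ of the operator norm of $D^jF$. Let $|F|_s$ be the Hölder seminorm of $D^{2q}F$ of order $s-2q$.

**Definition** A ball $B$ of radius $r$ is *one-sided* if $g\ge0$ $\bar P$-almost everywhere on $B$, or $g\le0$ $\bar P$-almost everywhere on $B$. It is *regular* if, on $B$, the density $\bar f$ exists, $\bar f$ and $g$ are $2q$ times differentiable, and
$$r^j|\bar f|_j\le\inf_B\bar f\quad(j=1,\dots,2q,s),\qquad r^{j-1}|g|_j\le\inf_B\|\dot g\|\quad(j=2,\dots,2q,s),$$
with both infima positive. With the convention $0/0=0$, the *local information* and the *tail function* are
$$I(x)=\sup\Big\{\frac{|P^\circ|(B)^2}{\bar P(B)}:B=B_r(x)\text{ is one-sided or regular}\Big\},\qquad T(\epsilon)=|P^\circ|\{x:I(x)\le\epsilon\}.$$

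An empty supremum is zero, so $0\le I\le1$ and both functions are defined for every $P$. The quantity $nI(x)$ is the largest squared signal-to-noise ratio of a ball about $x$ in which the problem is simple. For one-sided balls it is a version of the *advantage* of Balsubramani et al. (2019).

In this section $c,C$ and the constants in $\asymp$ depend only on $d,q,s,K$, and $n$ exceeds a threshold with the same dependence. *With high probability* (w.h.p.) means outside an event of probability at most $Cn^{-2}$. Since $\alpha<1$, this covers exceptional probabilities of order $ne^{-c\lambda}$.

On a regular ball, $\bar f$ and $\|\dot g\|$ vary by a factor of at most 3, and every sub-ball is regular. Let $\ell(x)$ be the largest radius of a regular ball centred at $x$, or zero if there is none. Then $\ell$ is finite and 1-Lipschitz. We use the continuous versions of $\bar f$ and $g$ on $\{\ell>0\}$, and define
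$$\mathcal S=\{z:\ell(z)>0,\ g(z)=0\},\qquad\mathcal U=\{z+te(z):z\in\mathcal S,\ |t|<\ell(z)/10\},$$
where $e=\dot g/\|\dot g\|$. Thus $\mathcal S$ is the regular part of the decision boundary, and $\mathcal U$ is a tube around it.

**Lemma 2.1.** *(i) If $B=B_r(x)$ is regular, then*
$$\bar P(B)\asymp\bar f(x)r^d,\qquad|P^\circ|(B)\asymp\bar f(x)r^d\{|g(x)|+r\|\dot g(x)\|\}.$$
*In particular $r\|\dot g(x)\|\le C$.*

*(ii) Each $x\in\mathcal U$ has a unique representation $z+te(z)$ as above. Lebesgue measure on $\mathcal U$ is $J\,dt\,d\mathrm{Vol}^{d-1}(z)$, where $J\asymp1$ and $J\to1$ as $t\to0$.*

*(iii) For such $x$, each of $\bar f,\ell,\|\dot g\|$ has comparable values at $x$ and $z$. Moreover $|g(x)|\asymp|t|\|\dot g(z)\|$ and $I(x)\asymp\bar f(x)\ell(x)^{d+2}\|\dot g(x)\|^2$.*

*(iv) If $x\notin\mathcal U$ and $I(x)>0$, some one-sided ball $B$ centred at $x$ has $|P^\circ|(B)^2/\bar P(B)\ge cI(x)$.*

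*Proof.* (i) Only the lower bound on $|P^\circ|(B)$ needs comment. If $g(x)\ge0$, Taylor's theorem gives $g\ge g(x)+r\|\dot g(x)\|/8$ on the ball of radius $r/8$ about $x+re(x)/2$. The other case is symmetric.

(ii) Suppose $x=z+te(z)=z'+t'e(z')$ with $z'\ne z$ and $|t'|\le|t|$. Then $\|z'-z\|<\ell(z)/5$. Since $g(z')=g(z)=0$, Taylor's theorem gives $|e(z)^T(z'-z)|\le\|z'-z\|^2/\{2\ell(z)\}$. Hence
$$t'^2=\|z'-x\|^2\ge t^2+\|z'-z\|^2\{1-|t|/\ell(z)\}>t^2,$$
a contradiction. The Jacobian is $\prod_i(1-t\varkappa_i)$, where the principal curvatures satisfy $|\varkappa_i|\le1/\ell(z)$.

(iii) The first claims follow from the regularity of $B_{\ell(z)}(z)$ and Taylor's theorem. A ball containing $z$ is not one-sided. So every one-sided ball centred at $x$ has radius at most $|t|<\ell(x)$, and is regular. Now apply (i).

(iv) Take a ball attaining at least half the supremum defining $I(x)$. We may suppose it is regular. If $g$ had a zero in $B_{\ell(x)/20}(x)$, a nearest zero $z$ would give $x=z+te(z)$ with $|t|<\ell(z)/19$, so that $x\in\mathcal U$. Hence $B_{\ell(x)/20}(x)$ is one-sided, and (i) shows that it has the required property. □

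For $x\in\mathcal U$ we write
$$m=\bar f(x)\ell(x)^d,\qquad A=\ell(x)\|\dot g(x)\|,\qquad N=nmA^2\asymp nI(x).$$
Note that $m,A\le C$. Let $\mu(r)=\mathbb E(Z\mid\|X-x\|=r)$.

**Lemma 2.2.** *There are continuous functions $b_1,\dots,b_q$ on $\mathcal U$, with $|b_j(x)|\le CAm^{-2j/d}$, such that for $r<\ell(x)$ and $u=\bar P\{B_r(x)\}$,*
$$\Big|\mu(r)-g(x)-\sum_{j=1}^qb_j(x)u^{2j/d}\Big|\le CA(u/m)^{s/d}.$$

*Proof.* Rescale distances by $\ell(x)$, $\bar f$ by $\bar f(x)$, and $g-g(x)$ by $A$. All derivatives involved are then bounded.

The difference $\mu(r)-g(x)$ is the ratio of the spherical averages of $\{g-g(x)\}\bar f$ and $\bar f$. The denominator lies in $[1/3,3]$, and odd Taylor terms average to zero. So the ratio is a linear combination of $r^2,\dots,r^{2q}$ with bounded coefficients, plus $O(r^s)$.

Similarly $u\asymp r^d$, and $u^{2j/d}$ equals $a_d^{2j/d}r^{2j}$ plus a bounded combination of the higher even powers up to $r^{2q}$, plus $O(r^s)$. Inverting this triangular system gives the expansion. Its coefficients are continuous functions of the derivatives of $\bar f$ and $g$ at $x$. □

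Put $b=\kappa b_q$, which agrees with Section 1.2 when $q=1$. Define
$$\Gamma(z)=\inf_{h>0}\Big\{\frac vh+b(z)^2h^{2\theta}\Big\}=\frac{v^\alpha\{2\theta b(z)^2\}^{1-\alpha}}{\alpha},\qquad B^*=\int_{\mathcal S}\frac{\bar f\,\Gamma}{4\|\dot\eta\|}\,d\mathrm{Vol}^{d-1}.\tag{2.1}$$

### 2.3 The two steps

In part (ii) of each of the next two lemmas, $P$, $z\in\mathcal S$ and $t\ne0$ are fixed, and
$$x_n=z+tn^{-\alpha/2}e(z).$$

**Lemma 2.3.** *(i) For $|P^\circ|$-almost every $x$ with $nI(x)\ge\lambda^3$, w.h.p. Step 1 does not return the wrong class. If also $x\notin\mathcal U$, then w.h.p. it returns $C^{Bayes}(x)$.*

*(ii) The probability that Step 1 returns a class at $x_n$ tends to zero.*

*Proof.* For a ball $B$ centred at $x$, let $j_B$ be the number of sample points in $B$. Suppose that $D\subset B$ satisfies $P^\circ(D)>0$ and $nP^\circ(D)^2\ge8\lambda^2\bar P(B)$. By Bernstein's inequality, w.h.p. $j_B\le2n\bar P(B)$ and
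$$\sum_{i=1}^nZ_i\mathbb 1_{\{X_i\in D\}}\ge nP^\circ(D)/2\ge\lambda\sqrt{j_B}.\tag{2.2}$$

(i) By symmetry suppose $g(x)>0$.

First let $x\notin\mathcal U$, and take $B$ from Lemma 2.1(iv). The union of all balls on which $g\le0$ almost everywhere is a countable union of such balls. So, after discarding a null set of $x$, we have $g\ge0$ almost everywhere on $B$.

Given the features, the labels are independent, and the first $j_B$ have non-negative means. By Hoeffding's inequality, w.h.p. all the $L_j$ and $L_j^H$ with $j\le j_B$ exceed $-\lambda\sqrt j$. By (2.2) with $D=B$, w.h.p. $\sigma\le j_B$. Hence class 1 is returned.

Now let $x\in\mathcal U$, and write $G=\|\dot g(x)\|$ and $\ell=\ell(x)$. Choose $H$ whose inward unit normal $e_H$ satisfies $e_H^T\dot g(x)\ge G/\sqrt d$. Let $\mu^H(r)=\mathbb E(Z\mathbb 1_{\{X\in H\}}\mid\|X-x\|=r)$. For $r<\ell$, Taylor's theorem gives
$$\mu(r)=g(x)+O(Gr^2/\ell),\qquad\mu^H(r)=\pi(r)g(x)+c_d\,r\,e_H^T\dot g(x)+O(Gr^2/\ell),\tag{2.3}$$
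where $\pi(r)\in[0,1]$ and $c_d>0$. So there is $c_1>0$ such that $\mu^H(r)\ge cGr$ and $\mu^H(r)+2\mu(r)\ge0$ for $r\le c_1\ell$.

Let $B=B_{c_1\ell}(x)$. Given the distances from $x$, the ordered observations are independent. Hoeffding's inequality therefore shows that w.h.p.
$$L_j^H+2L_j\ge-\lambda\sqrt j\qquad\text{for all }j\le j_B.$$
Thus if class 2 leads at a time $\sigma\le j_B$, class 1 is witnessed at that time. Also $P^\circ(B\cap H)\ge cA\bar P(B)$, so by (2.2) class 1 is w.h.p. witnessed at time $j_B$. This covers $\sigma>j_B$. In neither case is class 2 returned.

(ii) Let $r_n=n^{-1/(d+3)}$ and $B=B_{r_n}(x_n)$. Since $\alpha\ge4/(d+4)$, we have $|g(x_n)|=O(n^{-2/(d+4)})=o(r_n)$. Also $nr_n^{d+2}/\lambda^2\to\infty$. Apply (2.2) and (2.3) to $H$, and with signs reversed to the opposite half-space. With probability tending to one, both classes are witnessed at time $j_B=O(nr_n^d)$.

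For $j\le j_B$, the mean of $L_j/\sqrt j$ given the distances is
$$O\big[(nr_n^d)^{1/2}\{|g(x_n)|+r_n^2\}\big]=o(1).$$
By Hoeffding's inequality, the count has not stopped by time $j_B$, with probability tending to one. □

The statistic $V_{\hat k}$ is defined whether or not Step 2 is reached. Let $p_n(x)$ be the unconditional probability that its vote differs from $C^{Bayes}(x)$.

**Lemma 2.4.** *(i) There is $C_1\ge3$ such that, for $x\in\mathcal U$ with $nI(x)\ge\lambda^{C_1}$,*
$$p_n(x)\le C\exp\{-cg(x)^2N^\alpha/A^2\}+Cn^{-2}.$$

*(ii) There is a normal, possibly degenerate, random variable $W$ whose law depends only on $z$, with $\mathbb EW^2=\Gamma(z)$, such that*
$$p_n(x_n)\to\mathbb P\{y(y+W)<0\},\qquad y=t\|\dot g(z)\|.$$

*Proof.* Write $g$ for $g(x)$, and set
$$k_0=N^\alpha/A^2,\qquad k_1=\lambda^4k_0,\qquad\beta=b(x)n^{-\theta},\qquad k_b=|\beta|^{-2(1-\alpha)}\in(0,\infty].$$
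Then $k_0\ge c$, $k_0/(nm)=N^{-(1-\alpha)}$ and $|\beta|k^{\theta+1/2}=(k/k_b)^{\theta+1/2}$. By Lemma 2.2, $k_b\ge ck_0$.

*The mean of $V_k$.* Take $C_1$ so large that $2\lambda k_1/n<\bar P\{B_{\ell(x)}(x)\}$. Let $u_i$ be the $\bar P$-measure of the ball about $x$ of radius $\|X_{(i)}-x\|$. Bernstein's inequality for binomial counts shows that, outside an event of probability $2ne^{-c\lambda}$,
$$|nu_i-i|\le\lambda\sqrt i\qquad\text{for all }i\le k_1.\tag{2.4}$$
In particular these neighbours lie in $B_{\ell(x)}(x)$.

Let $i\le k\le k_1$, $y'\in[i-1,i]$ and $\zeta\in\{2/d,\dots,2q/d\}$. On the event (2.4),
$$|(nu_i)^\zeta-y'^\zeta|\le C\lambda^{\theta+1}k^\zeta i^{-1/2}.$$
For $i\ge16\lambda^2$ this follows from the mean value theorem. For smaller $i$ it holds because both terms are at most $C(\lambda i)^\zeta$.

Now use Lemma 2.2, the moment conditions on $K$, and the boundedness of $K$. Let $W_k$ be $V_k$ minus its mean given the distances. We obtain
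$$V_k=g+\beta k^\theta+W_k+\rho_k,\qquad|\rho_k|\le CA\Big\{\frac{\lambda^{\theta+1}}{\sqrt k}\Big(\frac k{nm}\Big)^{2/d}+\Big(\frac{\lambda k}{nm}\Big)^{s/d}\Big\}.$$
For $k\le k_1$ it follows that
$$\sqrt k|\rho_k|\le C\lambda^{C'}\{N^{-2(1-\alpha)/d}+N^{-(1-\alpha)(s-2q)/d}\},$$
where $C'$ does not depend on $C_1$. After increasing $C_1$,
$$|\rho_k|\le\lambda^{-1}k^{-1/2}\qquad\text{for all }k\le k_1.\tag{2.5}$$

*The noise.* Let $M(\cdot)$ be the linearly interpolated partial sum process of the $Z_{(i)}$, centred given the distances. Integration by parts gives
$$kW_k=K(1)M(k)-\int_0^1\dot K(u)M(ku)\,du.\tag{2.6}$$
Hence $|W_k|\le Ck^{-1}\max_{j\le k}|M(j)|$. Hoeffding's maximal inequality states that $\mathbb P\{\max_{j\le k}|M(j)|\ge w\}\le2e^{-w^2/(2k)}$. Summing over dyadic blocks gives
$$\mathbb P\Big(\max_{k'\le k\le n}|W_k|\ge w\Big)\le Ce^{-ck'w^2}\qquad(k',w>0).\tag{2.7}$$
The same inequality, with a union bound and (2.5), shows that w.h.p.
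$$\sqrt k\,|V_k-g-\beta k^\theta|\le\lambda^{1/2}\qquad\text{for all }k\le k_1.\tag{2.8}$$

*Proof of (i).* The claim is trivial if $g^2k_0<1/\lambda$. Otherwise we prove the stronger bound
$$p_n(x)\le C\exp(-cg^2k_b)+Cn^{-2}.\tag{2.9}$$

Work on the event that (2.4) and (2.8) hold. Since $|V_k|\le C$, we have $\tau\ge c\lambda^2$. Let $k_2=\min(\tau,\lfloor k_1\rfloor)$. At both $k=k_2-1$ and $k=\lfloor k_2/2\rfloor$ the threshold has not been reached, so $|g+\beta k^\theta|\le2\lambda/\sqrt k$. Subtracting these two relations bounds $\beta$, and then $g$:
$$|g|\sqrt{k_2}+(k_2/k_b)^{\theta+1/2}\le C\lambda.\tag{2.10}$$
If $\tau>k_1$, this gives $g^2k_0\le C\lambda^{-2}$, which we have excluded. So $\tau=k_2\le k_1<n$, and the threshold is reached at $\tau$. By (2.8),
$$|g|\sqrt\tau+(\tau/k_b)^{\theta+1/2}\ge\lambda/2.$$

Now $\hat k\asymp\lambda^{-2(1-\alpha)}\tau$ and $\lambda^{2\alpha}=\log^2n$. The last display therefore gives
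$$\hat k\ge k':=c\min(g^{-2}\log^2n,\ k_b).$$
Also $(\hat k/\tau)^{\theta+1/2}\asymp1/\lambda$, so (2.5) and (2.10) give $|\beta\hat k^\theta+\rho_{\hat k}|\le C\hat k^{-1/2}$.

We may assume that $g^2k_b$ exceeds a large constant, since (2.9) is otherwise trivial. The last bound is then at most $|g|/2$. A wrong vote thus requires $\max_{k\ge k'}|W_k|\ge|g|/2$, and (2.7) yields (2.9).

*Proof of (ii).* At $x_n$ we have $n^{\alpha/2}g\to y$, and $k_0$ is of exact order $n^\alpha$. If $b(z)=0$, then $g^2k_b\to\infty$ by continuity of $b$, and (2.9) gives the claim with $W=0$.

Suppose $b(z)\ne0$, and put $\tau^*=\lambda^{2(1-\alpha)}k_b=o(k_1)$. By (2.8), uniformly for $k\le2\tau^*$,
$$\sqrt k|V_k|=\lambda(k/\tau^*)^{\theta+1/2}+O(\lambda^{1-\alpha}+\lambda^{1/2}).$$
Hence $\tau/\tau^*\to1$ in probability, and
$$\hat k/n^\alpha\to h:=[v/\{2\theta b(z)^2\}]^{1-\alpha}.$$
This $h$ attains the infimum in (2.1).

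Let $k=\lceil hn^\alpha\rceil$. On the event (2.4), the conditional variances of the first $k$ labels tend uniformly to one. Also $k\sum_iw_{ki}^2\to v$. By Lindeberg's theorem, $\sqrt kW_k$ converges in law to $\mathcal N(0,v)$.

To replace $k$ by $\hat k$, use (2.6) and apply the maximal inequality on $O(1/\delta)$ blocks of length about $\delta k$. For fixed $\delta\in(0,1)$, $w>0$ and large $n$, this gives
$$\mathbb P\Big(\max_{|j-k|\le\delta k}|jW_j-kW_k|>w\sqrt k\Big)\le C\delta^{-1}e^{-cw^2/\delta}.$$
The right side tends to zero with $\delta$. So $n^{\alpha/2}V_{\hat k}$ converges in law to $y+W$, where $W\sim\mathcal N(b(z)h^\theta,v/h)$. □

### 2.4 The expansion

Let $\epsilon_n=\lambda^{C_1}/n$ and $C_0=C_1+2$. Our only assumption is the following.

**A. 1.** *$T(\epsilon)=O\{\epsilon^\alpha\log^{-C_0}(1/\epsilon)\}$ as $\epsilon\to0$.*

It holds, in particular, if $T(\epsilon)=O(\epsilon^\gamma)$ for some $\gamma>\alpha$.

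**Theorem 2.5.** *(i) There are $C$ and $n_0$, depending only on $d,q,s,K$, such that for every distribution $P$ and all $n\ge n_0$,*
$$\mathcal E_P(\hat C_n^{snn})\le C\int\min\{1,(nI)^{-\alpha}\}\,d|P^\circ|+T(\epsilon_n)+Cn^{-2}.$$

*(ii) If (A. 1) holds, then $B^*<\infty$ and*
$$\mathcal E_P(\hat C_n^{snn})=\{B^*+o(1)\}\,n^{-\alpha}.$$

*(iii) If $T(\epsilon)=O(\epsilon^\gamma)$ with $0<\gamma\le\alpha$, then $\mathcal E_P(\hat C_n^{snn})=O(n^{-\gamma}\log^{C_0}n)$.*

*Proof.* The set $\{I\le\epsilon_n\}$ contributes at most $T(\epsilon_n)$ to (1.1). By Lemma 2.3(i), the set $\{I>\epsilon_n\}\setminus\mathcal U$ contributes at most $Cn^{-2}$.

Consider a remaining point $x=z+te(z)$. By Lemmas 2.1(iii), 2.3(i) and 2.4(i), its error probability is at most
$$C\exp[-ct^2\{nI(z)\}^\alpha/\ell(z)^2]+Cn^{-2}.\tag{2.11}$$
The second term again contributes at most $Cn^{-2}$.

In the coordinates $(z,t)$, the density of $|P^\circ|$ is comparable with $\bar f(z)\|\dot g(z)\||t|$. Integrating the first term of (2.11) along the normal segment through $z$ gives at most
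$$C\bar f(z)\|\dot g(z)\|\ell(z)^2\{nI(z)\}^{-\alpha}.\tag{2.12}$$
This is comparable with the integral of $(nI)^{-\alpha}\,d|P^\circ|$ along the whole segment $|t|<\ell(z)/10$. Moreover $nI\ge1$ throughout any segment that meets $\{I>\epsilon_n\}$. Integrating over these segments proves (i).

For (iii), split the integral in (i) into the set $\{nI\le1\}$ and the $O(\log n)$ non-empty sets $\{2^j<nI\le2^{j+1}\}$, $j\ge0$.

Under (A. 1), $T(\epsilon_n)=o(n^{-\alpha})$, and a dyadic decomposition gives $\int I^{-\alpha}\,d|P^\circ|<\infty$. It remains to find the limit of $n^\alpha$ times the contribution from $\mathcal U\cap\{I>\epsilon_n\}$.

Subtract the term $Cn^{-2}$ of (2.11) from the error probability and take the positive part. This has a negligible effect. Then replace $t$ by $tn^{-\alpha/2}$. The resulting integrand is bounded by
$$C\bar f(z)\|\dot g(z)\||t|\exp\{-ct^2I(z)^\alpha/\ell(z)^2\}.$$
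By the calculation leading to (2.12), the integral of this function over $\mathcal S\times\mathbb R$ is at most $C\int I^{-\alpha}\,d|P^\circ|$.

By Lemmas 2.3(ii) and 2.4(ii), and dominated convergence,
$$n^\alpha\mathcal E_P(\hat C_n^{snn})\to\int_{\mathcal S}\frac{\bar f(z)}{\|\dot g(z)\|}\int_{\mathbb R}|y|\,\mathbb P\{y(y+W)<0\}\,dy\,d\mathrm{Vol}^{d-1}(z)<\infty.$$
The inner integral is $\mathbb EW^2/2=\Gamma(z)/2$, and $\dot g=2\dot\eta$. So the limit is $B^*$. □

**Remarks**

- For $q=1$, the best constant for a fixed vector of non-negative weights in Samworth's theory is found by minimising (1.2) over $h$. In $B^*$ the minimum is taken inside the integral. Over the same piece of boundary, $B^*$ is therefore strictly smaller unless $|b|$ is constant.
- The constant of the density-based oracle of Cannings et al. (2020) is the integral in (1.2) with $K=1$ and $h\propto\bar f^{4/(d+4)}$. It too is at least $B^*$.
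- If $b$ vanishes on $\mathcal S$, as it does for the symmetric normal location model with identity covariance, the conclusion is that the excess risk is $o(n^{-\alpha})$.
- Near the boundary we ask for Hölder continuous derivatives of order $2q$. For $q=1$ this is slightly more than in the two papers just mentioned.

When the boundary is compact, nothing need be assumed about the tails.

**Corollary 2.6.** *Suppose that $\mathcal S$ is compact, possibly empty, and that every ball disjoint from $\mathcal S$ is one-sided. Then the conclusion of Theorem 2.5(ii) holds.*

*Proof.* We may suppose $P^\circ\ne0$. It suffices to bound $I$ away from zero. If $\mathcal S$ is empty, then $I\ge|P^\circ|(\mathbb R^d)^2$.

Otherwise $\bar f$, $\ell$ and $\|\dot g\|$ are bounded below on $\mathcal S$, and Lemma 2.1(iii) deals with $x\in\mathcal U$. For $x\notin\mathcal U$, let $z$ be a nearest point of $\mathcal S$. Then $x=z+te(z)$ with $|t|\ge\ell(z)/10$. The ball $B_{|t|}(x)$ is one-sided and contains a regular ball of radius $\ell(z)/10$ tangent to $\mathcal S$ at $z$. Since $\bar P\le1$, Lemma 2.1(i) gives
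$$I(x)\ge c\{\bar f(z)\ell(z)^{d+1}\|\dot g(z)\|\}^2.\qquad\square$$

**Remarks**

- Away from $\mathcal S$, the measure $\bar P$ may be singular and have no moments. The function $\eta$ may be discontinuous, and may approach $1/2$ arbitrarily fast.
- For $d=1$ it is enough that the Bayes label changes at finitely many points, near which $\bar f$ and $\eta$ are smooth with $\bar f>0$ and $\dot\eta\ne0$. This includes all six examples of Cannings (n.d.). For such problems his second and third cases do not arise with $\hat C_n^{snn}$.

## 3 Lower Bounds

We now show that (A. 1) describes a real obstacle. We first need a convenient bound on $I$.

**Lemma 3.1.** *Let $\Lambda\ge1$ and $0<a\le|g(x)|+r\|\dot g(x)\|$. Suppose that on $B_r(x)$,*
$$r^j|\log\bar f|_j\le\Lambda,\qquad r^j|g|_j\le\Lambda a\qquad(1\le j\le2q+1).$$
*Then $I(x)\ge c\Lambda^{-d-2}\bar f(x)r^da^2$.*

*Proof.* Work on $B_\rho(x)$, where $\rho=\delta r/\Lambda$ and $\delta$ is a small constant. There $\bar f\asymp\bar f(x)$ and $\rho^j|\bar f|_j\le C\delta\bar f(x)$.

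If $|g(x)|\ge a/2$, then $|g|\ge a/4$ on the ball, which is one-sided. Otherwise $\|\dot g(x)\|\ge a/(2r)$, while $\rho^{j-1}|g|_j\le\delta a/r$ for $2\le j\le 2q+1$. Since $|F|_s\le(2\rho)^{2q+1-s}|F|_{2q+1}$, the ball is regular, and Lemma 2.1(i) applies. □

**Definition** A *tail profile* consists of a positive density $\bar f$, a length scale $r:\mathbb R^d\to(0,\infty)$ with Lipschitz constant at most $1/2$, and an amplitude $a:\mathbb R^d\to(0,1]$. We require $r^j\|D^j\log\bar f\|$ and $r^j\|D^j\log a\|$ to be bounded for $1\le j\le2q+1$. The class $\mathcal P_\Lambda$ consists of the distributions with marginal density $\bar f$ for which, everywhere,
$$r^j\|D^jg\|\le\Lambda a\quad(0\le j\le2q+1),\qquad|g|+r\|\dot g\|\ge a/\Lambda.$$
We put
$$\Psi(\epsilon)=\int_{\{\bar fr^da^2\le\epsilon\}}a\bar f.$$

A profile specifies how heavy the tails are, how quickly $\eta$ may oscillate, and how quickly it approaches $1/2$. From now on constants may also depend on the profile and on $\Lambda$. Each of $\bar f,r,a$ varies by a bounded factor on $B_{r(x)}(x)$. Lemma 3.1 therefore gives
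$$T(\epsilon)\le\Lambda\Psi(C\epsilon)\qquad\text{for all }P\in\mathcal P_\Lambda.\tag{3.1}$$

The next proof uses Assouad's method. The passage to a single distribution follows Antos, Györfi & Kohler (2000). Fix a smooth radial function $\phi:\mathbb R^d\to[-1,1]$ that equals $-1$ on $B_{1/2}(0)$ and $1$ outside $B_{3/4}(0)$, with $|\phi|+\|\dot\phi\|$ bounded away from zero. Write $\phi_y(x)=\phi\{4(x-y)/r(y)\}$.

**Theorem 3.2.** *For every tail profile and all sufficiently large $\Lambda$, there is $c>0$ such that every sequence of classifiers satisfies*
$$\sup_{P\in\mathcal P_\Lambda}\mathcal E_P(\hat C_n)\ge c\Psi(1/n)\qquad\text{for all }n.$$
*Moreover, some single $P\in\mathcal P_\Lambda$ has $\mathcal E_P(\hat C_n)\ge c\Psi(1/n)$ for infinitely many $n$.*

*Proof.* Take a maximal disjoint family of balls $B_j=B_{r_j/4}(y_j)$, where $r_j=r(y_j)$. It is countable and locally finite. Every ball $B_{r(x)/4}(x)$ meets some $B_j$, and the Lipschitz condition then gives $\|x-y_j\|<4r_j/7$. So the balls $B_{r_j}(y_j)$ cover $\mathbb R^d$. In particular the family is infinite, so $\inf\bar fr^d=0$ and $\Psi(1/n)>0$.

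For $\xi\in\{0,1\}^{\mathbb N}$, let $g_\xi=a\phi_{y_j}/2$ on each $B_j$ with $\xi_j=1$, and $g_\xi=a/2$ elsewhere. The derivative bounds defining $\mathcal P_\Lambda$ follow from Leibniz's rule. The lower bound follows from
$$a(|\phi_{y_j}|+r\|\dot\phi_{y_j}\|)\le C(|g_\xi|+r\|\dot g_\xi\|)$$
on each modified ball. So all these distributions lie in $\mathcal P_\Lambda$ when $\Lambda$ is large.

Let $J_n$ be the set of $j$ for which $B_{r_j}(y_j)$ meets $\{\bar fr^da^2\le1/n\}$. Let $B_j'=B_{r_j/8}(y_j)$, and let $E_n(\xi)$ be the contribution to (1.1) from $\bigcup_{j\in J_n}B_j'$. Put
$$\Sigma_n=\frac12\sum_{j\in J_n}\int_{B_j'}a\bar f.$$
Then $E_n(\xi)\le\Sigma_n$, and $\Sigma_n\ge c\Psi(1/n)$ by the covering property.

Let $j\in J_n$. Since $|g_\xi|\le1/2$, changing $\xi_j$ alone changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\int_{B_j}a^2\bar f\le C'$. The two error probabilities of any test between such laws sum to at least $e^{-C'}/2$ (Tsybakov, 2009, Lemma 2.6).

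On $B_j'$ the Bayes label determines $\xi_j$. Hence, for independent uniform $\xi_j$, we have $\mathbb EE_n(\xi)\ge c\Sigma_n$, which proves the first claim. Since $E_n/\Sigma_n\le1$, Fatou's lemma gives $\mathbb E\limsup_nE_n(\xi)/\Sigma_n\ge c$, which proves the second. □

Combining (3.1) with Theorems 2.5 and 3.2 gives the following conclusions for every profile and large $\Lambda$.

- If $\Psi(\epsilon)=O\{\epsilon^\alpha\log^{-C_0}(1/\epsilon)\}$, then $\hat C_n^{snn}$ attains the rate $n^{-\alpha}$ uniformly over $\mathcal P_\Lambda$, and the oracle constant at each of its members.
- If $\Psi(\epsilon)$ is not $O(\epsilon^\alpha)$, then no classifier attains the rate $n^{-\alpha}$ uniformly, even with knowledge of the profile.
- If $\Psi(\epsilon)\asymp\epsilon^\gamma$ with $\gamma\le\alpha$, the minimax rate is $n^{-\gamma}$ up to logarithmic factors. The classifier $\hat C_n^{snn}$ attains it to that accuracy without knowing the profile.

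A fixed choice of weights cannot do the same, even when the tails are light.

**Proposition 3.3.** *Consider any profile with $a\equiv1$. For all sufficiently large $\Lambda$ and $n$,*
$$\inf_{\mathbf w}\sup_{P\in\mathcal P_\Lambda}\mathcal E_P(\hat C_n^{wnn})\ge cn^{-1/2},$$
*where the infimum is over all $\mathbf w\in\mathbb R^n$ with $\sum_iw_i=1$.*

*Proof.* Suppose first that $\|\mathbf w\|\ge n^{-1/4}$. Let $\delta=c_2n^{-1/4}$ with $c_2$ small, and let $g^\pm=\phi_0/2\pm\delta$. Both distributions lie in $\mathcal P_\Lambda$. Couple the two samples so that the features agree and each label differs independently with probability $\delta$. At any $x$, the weighted votes $V^\pm$ satisfy
$$\mathbb E(V^+-V^-)^2\le4\delta^2+4\delta\|\mathbf w\|^2\le8c_2\|\mathbf w\|^2.$$

Given the features, $V^-$ has variance at least $c\|\mathbf w\|^2$ and fourth central moment at most $C\|\mathbf w\|^4$. By the Paley–Zygmund inequality, $\mathbb P(|V^-|\ge c_3\|\mathbf w\|)\ge c_3$ for an absolute constant $c_3>0$. For small $c_2$, the two votes therefore agree with probability at least $c_3/2$.

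On $\{|\phi_0|\le\delta\}$ the two Bayes labels differ and $|g^\pm|\ge\delta/2$. This set has $\bar P$-measure at least $c\delta$. So one of the two excess risks is at least $c\delta^2$.

Now suppose that $\|\mathbf w\|<n^{-1/4}$. The function $y\mapsto\bar P\{B_{r(y)/2}(y)\}$ is continuous and has infimum zero. Choose $y$ at which it equals $n^{-1/2}/8$, and take $g=\phi_y$. Let $j$ be the number of sample points in $B_{r(y)/2}(y)$. By Markov's inequality, $j<\sqrt n/4$ with probability at least $1/2$.

For $x\in B_{r(y)/8}(y)$, every class 2 observation is among the first $j$ neighbours. The vote is then at least $1-2\|\mathbf w\|\sqrt j>0$, although $g(x)=-1$. These points $x$ have $\bar P$-measure at least $cn^{-1/2}$. □

## 4 Normal and Student Distributions

We return to the examples of Section 1.3. Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$, $p=\mathbb P(Y=1)\in(0,1)$, and $f_1,f_2$ for the class densities.

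For Student classes with $\nu>0$ degrees of freedom,
$$pf_1=Q_1^{-(d+\nu)/2},\qquad(1-p)f_2=Q_2^{-(d+\nu)/2},$$
where $Q_1,Q_2$ are quadratic polynomials comparable with $\langle x\rangle^2$.

**Proposition 4.1.** *Let $d\ge1$, and suppose that $\dot\eta\ne0$ wherever $\eta=1/2$.*

*(i) For normal classes with any means, non-singular covariances and priors, $T(\epsilon)=O(\epsilon^\gamma)$ for every $\gamma<1$.*

*(ii) For Student classes such that $Q_2-Q_1$ has non-singular quadratic part, $T(\epsilon)=O(\epsilon)$.*

*(iii) For Student classes that differ only in location, with $p=1/2$, $T(\epsilon)=O(\epsilon^{(\nu+1)/(\nu+2)})$.*

*Proof.* (i) We have $g=\tanh F$, where $F$ is a polynomial of degree at most two with no critical zero. Diagonalise $F$ and complete the squares. Either a linear term remains, so that $\|\dot F\|$ is bounded below, or $|F-F_0|\le C\|\dot F\|^2$ for a constant $F_0\ne0$. In both cases $|F|+\|\dot F\|$ is bounded below, and hence so is $|g|+\|\dot g\|$.

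The derivatives of $g$ and $\log\bar f$ grow at most polynomially. Lemma 3.1 with $r=1$ gives $I\ge c\bar f\langle x\rangle^{-C}$. Therefore
$$T(\epsilon)\le C\epsilon^\gamma\int\bar f^{1-\gamma}\langle x\rangle^{C}\,dx,$$
and the integral is finite.

(ii) and (iii). Let $Q=Q_2-Q_1$ and $F=Q/(Q_1+Q_2)$. Then $\sup|F|<1$ and
$$g=\tanh\{\tfrac12(d+\nu)\operatorname{artanh}F\}.$$
So $g$ is a smooth odd function of $F$ whose derivative is bounded above and away from zero.

Put $a=1$ in case (ii). In case (iii), $Q$ is affine and non-constant, and we put $a=1/\langle x\rangle$. In both cases
$$|Q|+\langle x\rangle\|\dot Q\|\asymp a\langle x\rangle^2.$$
It follows that $|F|+\langle x\rangle\|\dot F\|\asymp a$ and $\|D^jF\|\le Ca\langle x\rangle^{-j}$. The same bounds hold for $g$.

Thus $P$ belongs to some $\mathcal P_\Lambda$ for the profile $(\bar f,\langle x\rangle/2,a)$. Since $\bar f\asymp\langle x\rangle^{-d-\nu}$, integration gives $\Psi(\epsilon)\asymp\epsilon$ in case (ii) and $\Psi(\epsilon)\asymp\epsilon^{(\nu+1)/(\nu+2)}$ in case (iii). Now apply (3.1). □

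**Remarks**

- In cases (i) and (ii), the expansion of Theorem 2.5(ii) holds for every $d$, $q$ and $\nu$. This includes normal classes with $d=2,3,4$, and Student classes without a finite mean.
- On the classes $\mathcal P_\Lambda$ arising in case (ii), every fixed weight vector is limited to $n^{-1/2}$ by Proposition 3.3. The sequential classifier attains $n^{-\alpha}$ there, and $\alpha\to1$ as $q\to\infty$.
- In case (iii) with $q=1$, the expansion holds if $d(\nu+1)>4$, and also for $d=1$ by Corollary 2.6. For Cauchy classes this leaves only $d=2$, where Theorem 2.5(iii) gives the rate $n^{-2/3}$ up to a logarithmic factor.
- In the univariate Cauchy model, $\bar fra^2$ is of order $1/n$ at $|x|\asymp n^{1/3}$. About $n^{2/3}$ observations lie beyond this point, which matches the threshold for $k$ found by Cannings (n.d.).
- The oscillating model has profile $r=a=1$, and $\Psi(\epsilon)\asymp\epsilon^{\nu/(\nu+d)}$. The expansion holds when $\nu>4q$, and the rate $n^{-\alpha}$ is unattainable over the class when $\nu<4q$. For $q=1$ this is the four-moment threshold of Cannings et al. (2020), which thus corresponds to one particular profile.

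## 5 Discussion

We have shown that one nearest neighbour classifier attains the locally optimal constant over the whole of $\mathbb R^d$. The only requirement is that little of the measure $|P^\circ|$ lies where the local information is small. Heavy tails, and convergence of $\eta$ to $1/2$, matter only through this quantity. Over every smooth tail profile the requirement is necessary up to logarithmic factors.

The results are asymptotic. The threshold $\lambda$ was chosen for the proofs, and we make no claim about performance at moderate sample sizes. The following questions remain open.

- When the tails dominate, what power of $\log n$ must be paid for not knowing the profile?
- Theorem 3.2 concerns smooth profiles. Is there a local lower bound in terms of $T$ at an arbitrary distribution?
- Can $q$ be chosen from the data without losing the exact constant?

## References

Antos, A., Györfi, L., & Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference*, *83*, 91–100.

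Balsubramani, A., Dasgupta, S., Freund, Y., & Moran, S. (2019). An adaptive nearest neighbor rule for classification. *Adv. Neural Inf. Process. Syst.*, *32*.

Cannings, T. I. (n.d.). *Nearest neighbour classification in the tails of a distribution*. Manuscript, Statistical Laboratory, University of Cambridge.

Cannings, T. I., Berrett, T. B., & Samworth, R. J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.*, *48*, 1789–1814.

Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Th.*, *13*, 21–27.

Drees, H., & Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.*, *75*, 149–172.

Fix, E., & Hodges, J. L. (1951). *Discriminatory analysis – nonparametric discrimination: Consistency properties*. Technical Report 4, USAF School of Aviation Medicine, Randolph Field, Texas.

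Gadat, S., Klein, T., & Marteau, C. (2016). Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. *Ann. Statist.*, *44*, 982–1009.

Hall, P., & Kang, K.-H. (2005). Bandwidth choice for nonparametric classification. *Ann. Statist.*, *33*, 284–306.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, *35*, 454–466.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.*, *40*, 2733–2763.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, *5*, 595–620.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

Zhao, P., & Lai, L. (2021a). Minimax rate optimal adaptive nearest neighbor classification and regression. *IEEE Trans. Inf. Th.*, *67*, 3155–3182.

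Zhao, P., & Lai, L. (2021b). Efficient classification with adaptive KNN. *Proc. AAAI Conf. Artif. Intell.*, *35*.
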